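# The Multifractal Spectrum of Daubechies Wavelets of High Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local regularity of the real orthonormal wavelets with $N$ vanishing moments and minimal support, for large $N$. Outside a closed set of dimension less than one, all pointwise Hölder exponents lie in an interval of length comparable to $N^{1/4}\varrho^N$, where $\varrho\approx0.696$. We determine the limiting shape of the multifractal spectrum on this interval, including its decreasing half. The shape depends on the filter through a single angle, and every angle occurs in the limit. We also obtain the first correction term for every $L^p$ smoothness exponent, uniformly for $1\le p\le\infty$. The proofs rest on a reduction of the subdivision algorithm to two dimensions.

## 1. Introduction

The compactly supported wavelets of Daubechies [1] are built from the polynomials
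$$P_N(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k .$$
One chooses a *real spectral factor*, that is,
$$Q(\xi)=\sum_{k=0}^{N-1}q_ke^{-ik\xi},\qquad q_k\in\mathbb R,\quad Q(0)=1,\quad |Q(\xi)|^2=P_N(\sin^2\tfrac12\xi).\tag{1.1}$$
The filter $m_0=[\frac12(1+e^{-i\xi})]^NQ$ then defines a scaling function $\phi$ and a wavelet $\psi$. There are exponentially many choices of $Q$. They include the minimal phase filters tabulated in [1] and the "least asymmetric" filters.

The magnified graphs in [1] show that these functions are fractal, so that a single exponent does not describe their regularity. Let $h(x)$ be the pointwise Hölder exponent: the supremum of the $\alpha$ for which the function agrees with some polynomial up to $O(|x'-x|^\alpha)$ as $x'\to x$. One would like to know which values $h$ takes, which value is typical, and what the Hausdorff dimensions of its level sets are. These dimensions form the *multifractal spectrum*. A companion problem is to find the exponents
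$$s_p=\sup\{s;\ \|\Delta_t^N\phi\|_{L^p}=O(|t|^s)\},$$
where $\Delta_t^N$ is the $N$-th difference with step $t$. Thus $s_2$ is the Sobolev exponent and $s_\infty$ the global Hölder exponent.

Daubechies and Lagarias [2], [3] expressed local regularity through products of two matrices and analyzed examples of low order. This approach was developed in [4], [5], and Feng [6] treated the multifractal analysis of norms of general matrix products. For the minimal phase filters, $s_\infty$ has been computed for $N\le20$ in [7] and for $N\le42$ in [8]. The matrices have size $N-1$, and these results do not say what happens as $N\to\infty$. In that limit the relevant number is
$$\kappa=N-\log_2\lambda,\qquad\lambda=|Q(\tfrac23\pi)|,$$
which is asymptotic to $0.2075\ldots\times N$; see [9], [10]. Lau and Sun [11] proved that the exponents defined by weighted $L^p$ norms of $\hat\phi$ lie between $\kappa-C/N$ and $\kappa$, and Sun [12] carried such estimates further. These works bound the distance from a global exponent to $\kappa$. They use only $|Q|$, and they do not describe the function $h$.

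Here we describe $h$ and $s_p$ for all real spectral factors of large order. Two numbers govern the answer. Put
$$\xi_*=\tfrac23\pi,\qquad\xi_k=\xi_*-\tfrac13\pi(-\tfrac12)^k,\qquad k\ge0,$$
and let $\Phi$ be the continuous argument of $Q$ with $\Phi(0)=0$. Define
$$w=\prod_{k=0}^\infty\frac{|Q(\xi_k)|}{\lambda},\qquad\theta=\Theta[\Phi]:=\Phi(\xi_0)+\sum_{k=1}^\infty(-1)^k\big[\Phi(\xi_k)-\Phi(\xi_*)\big].\tag{1.2}$$
The number $w$ depends only on $N$, and $w\sim(\pi N)^{1/4}\varrho^N$ with $\varrho\approx0.696$. The functional $\Theta$ vanishes on multiples of $\xi$, so $\theta$ measures a deviation from linear phase. In subsection 4A we attach to each angle a number $F(\theta)\in[\frac12,1]$, an even convex function $\Pi_\theta$, and the curve
$$D_\theta(y)=1+\frac1{\log2}\inf_\tau\big[\Pi_\theta(\tau)-\tau y\big].$$
None of these involves $N$.

The following statements hold for both $\phi$ and $\psi$ as $N\to\infty$, uniformly in the real factor $Q$.

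(a) There is a closed set $Z$ of dimension less than one on which $h\ge\kappa+0.7$. At every other point of the support, $|h-\kappa|\le(F(\theta)+o(1))w/\log2$.

(b) For fixed $\delta>0$, uniformly for $|y|\le F(\theta)-\delta$,
$$\dim\{x;\ h(x)=\kappa+yw/\log2\}=D_\theta(y)+o(1).$$

(c) Almost everywhere on the support, $h$ equals a constant $\kappa+o(w^2)$.

(d) Uniformly for $1\le p\le\infty$,
$$\kappa-s_p=(1+o(1))\,\frac{\Pi_\theta(pw)}{p\log2}.\tag{1.3}$$
For $p=\infty$ the fraction is read as $F(\theta)w/\log2$. For bounded $p$ it is asymptotic to $pw^2/(4\log2)$.

We also show that $\theta=0$, the value belonging to linear phase, gives the widest spectrum and hence the smallest Hölder exponent to this order. Every curve $D_\theta$ is approached by suitable factors. For the minimal phase filters the angle keeps turning, and the rescaled spectra have no limit.

We give no explicit threshold for $N$. We do not determine the exponents on $Z$, which contains the two ends of the support, and we do not treat complex factors.

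Section 2 reviews the link between regularity and matrix products. Section 3 shows that, for large $N$, a $2\times2$ system carries the relevant information. Section 4 analyzes this system, and Section 5 compares the spectral factors. The estimates on $P_N$ are in the Appendix.

## 2. Local Regularity and Products of Matrices

**2.A. The subdivision algorithm.** Write $2m_0(\xi)=\sum p_ke^{-ik\xi}$. Then
$$\phi(x)=\sum p_k\phi(2x-k),\qquad\psi(x)=\sum(-1)^kp_{2N-1-k}\,\phi(2x-k).$$
For $N\ge2$ both are continuous and supported in $[0,2N-1]$. The translates of $\phi$ are orthonormal, and they turn polynomial sequences of degree less than $N$ into polynomials of the same degree [1], [2].

Throughout, $f$ is either $\phi$ or $\psi(\cdot/2)$. Its "support" is $[0,2N-1]$ or $[0,4N-2]$, respectively. The letter $C$ denotes absolute constants. The constants implied by $\lesssim$ may depend on $N$ and $Q$, but not on $n$ or $x$.

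Let $e_j=e^{-ij\xi}$, and let $\langle v\rangle_m$ be the coefficient of $e_m$ in $v$. Trigonometric polynomials will have real coefficients. Expand $f=\sum_kc^n_k\,\phi(2^n\cdot-k)$ and put
$$b^n=2^{Nn}(1-e_1)^N\sum_kc^n_ke_k .$$
Then $b^n(\xi)=2Q(\xi)b^{n-1}(2\xi)$. For $d=0,1$ define
$$(B_dv)(\xi)=\sum_{2\eta\equiv\xi\ (2\pi)}e^{id\eta}Q(\eta)v(\eta),\qquad\text{i.e.,}\quad\langle B_dv\rangle_m=2\langle Qv\rangle_{2m+d}.$$
If $x=\lfloor x\rfloor+\sum d_k2^{-k}$, then by induction
$$\langle b^nv\rangle_{\lfloor2^nx\rfloor}=\langle b^0\,B_{d_1}\cdots B_{d_n}v\rangle_{\lfloor x\rfloor}.\tag{2.1}$$
Both $B_d$ preserve $\mathcal T_0=\operatorname{span}\{e_0,\dots,e_{N-2}\}$. Norms of products of the $B_d$ will refer to this space.

The local size of the $N$-th differences of $c^n$ is
$$\Omega_n(x)=2^{-Nn}\max_{|j|\le4N}\big|\langle b^ne_j\rangle_{\lfloor2^nx\rfloor}\big| .$$
The next lemma is standard; compare [2], [13].

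LEMMA 2.1. *For the function $f$,*
$$\min(h(x),N)=\liminf_n\frac{-\log_2\Omega_n(x)}n,\qquad s_p=\liminf_n\frac{-\log_2\|\Omega_n\|_{L^p}}n .$$

Proof: By orthonormality, the $N$-th backward difference of $c^n$ at $k$ equals $2^n\int(\Delta^N_{-2^{-n}}f)\,\phi(2^n\cdot-k)$. Hence $\|\Omega_n\|_p\lesssim\|\Delta^N_{2^{-n}}f\|_p$. Likewise, $\Omega_n(x)$ is bounded by a multiple of the uniform distance from $f$ to the polynomials of degree less than $N$ on $|x'-x|\le7N2^{-n}$.

Conversely, subtract from $c^n$ the polynomial sequence interpolating $N$ consecutive terms near $2^nx$. This shows that the same distance, taken on $|x'-x|\le N2^{-n}$, is $\lesssim\Omega_n(x)$. In particular $|\Delta_t^Nf(x)|\lesssim\Omega_n(x)$ for $|t|\le2^{-n}$. If $\Omega_n(x)=O(2^{-n\alpha})$ with $\alpha<N$ not an integer, summing the differences of successive approximating polynomials gives $h(x)\ge\alpha$. ∎

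**2.B. Irreducibility.** The *window* at $m$ of a sequence $c$ is the functional $e_j\mapsto c_{m-j}$ on $\mathcal T_0$. If $(Sc)_k=2\sum_lq_{k-2l}c_l$ and $\ell$ is the window of $c$ at $m$, then $\ell B_d$ is the window of $Sc$ at $2m+d$.

Irreducibility in this setting is known; see [4]. We include a proof, which uses the extension idea behind local linear independence [14].

LEMMA 2.2. *The $B_d$ are invertible on $\mathcal T_0$ and have no common nontrivial invariant subspace there. If $[m,m+1]$ lies in the support of $f$, the window of $b^0$ at $m$ is not zero.*

Proof: 1. Let $q(z)=\sum q_kz^k$. It has degree $N-1$, and no zeros at the origin or on the unit circle. The identity $|m_0(\xi)|^2+|m_0(\xi+\pi)|^2=1$ shows that $q(z)$ and $q(-z)$ are coprime. If $B_dv=0$, then $q(z)v(z)=\pm q(-z)v(-z)$, so $q(-z)$ divides $v$. For $v\in\mathcal T_0$ this forces $v=0$.

2. Suppose that $U$ is a nontrivial invariant subspace of $\mathcal T_0^*$. Any $\ell\in U$ equals $\ell'B_0$ with $\ell'\in U$, and $\ell'B_1\in U$ continues the window $\ell$ one step to the right. In the same way it can be continued to the left. The space $\mathcal S$ of two-sided sequences with all windows in $U$ is therefore not zero. It is invariant under shifts and under $S$. It is finite-dimensional, since its elements satisfy a fixed linear recurrence.

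Complexify $\mathcal S$. The set $\Sigma$ of $\zeta\ne0$ with $(\zeta^k)\in\mathcal S$ is finite and nonempty. If $\eta^2=\zeta$, then $S$ maps $(\zeta^k)$ to
$$q(1/\eta)\,\eta^k+q(-1/\eta)\,(-\eta)^k .$$
By coprimality and shift invariance, each element of $\Sigma$ has a square root in $\Sigma$. Since $\Sigma$ is finite, it lies on the unit circle. But then both square roots of each element belong to $\Sigma$, which is impossible.

3. For $f=\phi$ we have $b^0=(1-e_1)^N$, and the last assertion is clear. For $f=\psi(\cdot/2)$, the polynomial $b^0$ has $3N$ coefficients, the first and last nonzero, and a zero of order $2N$ at $\xi=0$. A vanishing window would leave $2N+1$ coefficients. The $2N$ moment conditions would make them proportional to rational numbers, so the $q_k$ would be rational. However, $Q(\pi)^2=\binom{2N-1}N$ is not a square, because any prime between $N$ and $2N$ divides it exactly once. ∎

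## 3. Reduction to Two Dimensions

From now on $N$ is assumed to be sufficiently large.

**3.A. A change of variables.** Since $v(-\xi)=\overline{v(\xi)}$, we may work on $[0,\pi]$. Put $T\xi=\pi-\frac12\xi$, so that $T\xi_*=\xi_*$ and $T\xi_k=\xi_{k+1}$. Then
$$(B_dv)(\xi)=\overline{e^{idT\xi}(Qv)(T\xi)}+e^{id\xi/2}(Qv)(\tfrac12\xi).\tag{3.1}$$
This formula defines $B_d$ on $\mathcal B=C^1([0,\pi];\mathbb C)$, which we regard as a real vector space.

We remove $Q$ from the first term by means of the smooth function
$$G(\xi)=\exp\Big\{-\tfrac i2\Phi(\xi_*)+\sum_{k\ge1}\Big[\log\frac{|Q(T^k\xi)|}\lambda+i(-1)^k\big(\Phi(T^k\xi)-\Phi(\xi_*)\big)\Big]\Big\},$$
which satisfies $\overline{(QG)(T\xi)}=\lambda G(\xi)$. Let $\{x\}$ be the fractional part of $x$, and define
$$r(\xi)=\frac{(QG)(\xi/2)}{\lambda G(\xi)},\qquad(J_xX)(\xi)=e^{i(\{x\}\xi-2\pi x/3)}G(\xi)X(\xi),$$
$$(L_xX)(\xi)=\overline{X(T\xi)}+e^{-2\pi ix/3}\,r(\xi)X(\tfrac12\xi).$$
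By (1.2), $r(\xi_*)=we^{i\theta}$. Both $J_x$ and $L_x$ have period 3 in $x$. Substituting $d_1+\{2x\}=2\{x\}$ in (3.1) gives $B_{d_1}J_{2x}=\lambda J_xL_x$. Hence
$$B_{d_1}\cdots B_{d_n}J_{2^nx}=\lambda^nJ_x\,L_xL_{2x}\cdots L_{2^{n-1}x}.\tag{3.2}$$

The following lemma is proved in the Appendix.

LEMMA 3.1. *For every real spectral factor and $0\le\xi\le\pi$,*
$$|r(\xi)|+|r'(\xi)|\le N^C\,3^{-N(\pi-\xi)/2\pi}.$$
*Moreover $w\sim(\pi N)^{1/4}\varrho^N$, where $\varrho=\frac23\prod_{k\ge1}\frac2{\sqrt3}\sin\frac12\xi_k\approx0.696$.*

The bound is not small near $\pi$, and we compensate with a weight. Let $W=1$ on $[\frac14\pi,\frac78\pi]$ and $W=e^{\sqrt N}$ elsewhere. Put
$$[X]=\sup|X'|/W,\qquad\|X\|=|X(\xi_*)|+[X].$$
Since $T$ maps $[\frac14\pi,\frac78\pi]$ into itself, $[X\circ T]\le\frac12[X]$. We also have
$$[\,rX(\cdot/2)\,]\le\|X\|/N.$$
Indeed, for $\xi\le\frac78\pi$ the derivative of $rX(\cdot/2)$ is at most $CN^C3^{-N/16}e^{\sqrt N}\|X\|$. For $\xi>\frac78\pi$ the weight is 1 between $\frac12\xi$ and $\xi_*$, so the derivative is at most $CN^C\|X\|$, and it is divided by $e^{\sqrt N}$.

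Split $\mathcal B=\mathbb C\oplus\mathcal B_0$ into constants and functions vanishing at $\xi_*$. The four blocks of $L_x$ then satisfy
$$L_x^{11}z=\bar z+we^{i(\theta-2\pi x/3)}z,\qquad\|L_x^{12}\|\le2w,\qquad\|L_x^{21}\|\le\tfrac1N,\qquad\|L_x^{22}\|\le\tfrac12+\tfrac1N.\tag{3.3}$$
They are Lipschitz in $x$ with an absolute constant.

**3.B. An invariant plane.** We use the graph transform for dominated splittings. Part (iii) below is the usual holonomy estimate for nearly conformal products, as in [15].

LEMMA 3.2. *There are real-linear maps $H_x:\mathbb C\to\mathcal B_0$, of period 3 in $x$, with $\|H_x\|\le3/N$ and $\|H_x-H_{x'}\|\le C|x-x'|^{1/2}$, such that $E_xz=z+H_xz$ satisfies $L_xE_{2x}=E_xM(x)$. Here*
$$M(x)z=\bar z+we^{i(\theta-2\pi x/3)}\,(E_{2x}z)(\tfrac13\pi),\qquad|(E_{2x}z)(\tfrac13\pi)-z|\le6|z|/N.\tag{3.4}$$
*Put $M_n(x)=M(x)M(2x)\cdots M(2^{n-1}x)$. Then:*

(i) *For $X\in\mathcal B$, we have $L_x\cdots L_{2^{n-1}x}X=E_xM_n(x)z'+Y$, with $|z'|\le2\|X\|$ and $\|Y\|\le2(0.6)^n\|X\|$.*

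(ii) *The plane $\mathcal E_x=J_xE_x\mathbb C$ lies in $\mathcal T_0$, and $\mathcal E_{x+1}=\mathcal E_x$.*

(iii) *If $|x-x'|\le3\cdot2^{-n}$, then $\|M_n(x)^{-1}M_n(x')-\mathbb 1\|\le Cw$.*

Proof: 1. The operator $L_x$ takes the graph of $H:\mathbb C\to\mathcal B_0$ to the graph of
$$\Gamma_x(H)=(L_x^{21}+L_x^{22}H)(L_x^{11}+L_x^{12}H)^{-1}.$$
By (3.3), $\Gamma_x$ maps the ball $\|H\|\le3/N$ into itself, with Lipschitz constant at most $0.6$. Thus $\Gamma_x\Gamma_{2x}\cdots\Gamma_{2^{n-1}x}(H)$ converges, uniformly on the ball, to a limit $H_x=\Gamma_x(H_{2x})$. Furthermore,
$$\|H_x-H_{x'}\|\le C\sum_k(0.6)^k\min(1,2^k|x-x'|)\le C|x-x'|^{1/2}.$$
Evaluation at $\xi_*$ gives (3.4). In particular,
$$\|M(x)^{\pm1}\|\le1+2w,\qquad\|M(x)-M(x')\|\le Cw|x-x'|^{1/2}.$$

2. For $Y\in\mathcal B_0$,
$$L_xY=E_xL_x^{12}Y+(L_x^{22}-H_xL_x^{12})Y,$$
and the last operator has norm at most $0.6$. Write $X=E_{2^nx}z+Y_0$ with $Y_0\in\mathcal B_0$, and iterate. The $k$-th step contributes at most $2w(1+2w)^k(0.6)^{k-1}\|Y_0\|$ to $z'-z$. This proves (i).

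3. Fix a smooth $\chi$ equal to 1 on $[\frac14\pi,\frac78\pi]$ and to 0 near $0$ and $\pi$. Then $[\chi]<1/N$. The functions $J_{x'}\chi$ and $J_{x'}(i\chi)$ extend by conjugate symmetry to smooth periodic functions. Their Fourier series converge in $C^1$, uniformly in $x'$. So there is a degree $R$ such that, for each $x'$, some plane of polynomials of degree at most $R$ has the form $J_{x'}(\operatorname{graph}H)$ with $\|H\|\le3/N$.

Take $x'=2^nx$. By (3.2) and step 1, the images of these planes under $B_{d_1}\cdots B_{d_n}$ converge to $\mathcal E_x$. Adding an integer to $x'$ multiplies $J_{x'}$ by a constant of modulus one, which preserves the class of admissible graphs. Hence $\mathcal E_{x+1}=\mathcal E_x$.

Now $B_de_j$ involves only those $e_i$ with $j\le2i+d\le j+N-1$. After a bounded number of steps only $e_{-1},\dots,e_{N-1}$ remain. A further $B_0$ removes $e_{-1}$ for good, and a further $B_1$ removes $e_{N-1}$. If $x$ is not an integer, both digits occur in its expansion, so $\mathcal E_x\subset\mathcal T_0$. For integers we use continuity from the right. This proves (ii).

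4. Let $a_k=\|M_k(x)^{-1}M_k(x')-\mathbb 1\|$. Then $a_0=0$ and $a_{k+1}\le(1+2w)^2a_k+Cw2^{(k-n)/2}$. This gives (iii). ∎

**3.C. The exponents in terms of $M$.** Define complex numbers $u_n(x)$ by
$$\operatorname{Re}(u_0(x)z)=\langle b^0J_xE_xz\rangle_{\lfloor x\rfloor},\qquad\operatorname{Re}(u_n(x)z)=\operatorname{Re}\big(u_0(x)\,M_n(x)z\big).$$
The functional used here can be written
$$\langle b^0J_xX\rangle_{\lfloor x\rfloor}=\frac1\pi\operatorname{Re}\int_0^\pi e^{ix(\xi-\xi_*)}\,b^0GX\,d\xi .$$
In this form it extends to all of $\mathcal B$, and we see that $u_0$ is Hölder continuous of order $\frac12$. Let $Z$ be the set of zeros of $u_0$ in the support of $f$.

Combine (2.1) and (3.2). Using Lemma 3.2(i) for upper bounds and Lemma 3.2(ii) for lower bounds, we obtain
$$|u_n(x)|\lesssim2^{\kappa n}\Omega_n(x)\lesssim|u_n(x)|+(0.6)^n,\tag{3.5}$$
$$\|M_n(x)\|\lesssim\lambda^{-n}\|B_{d_1}\cdots B_{d_n}\|\lesssim\|M_n(x)\|.\tag{3.6}$$
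We write $\mathbb E$ for the mean over $x\in[0,3]$.

THEOREM 3.3. *Let $N$ be large and let $Q$ be any real spectral factor.*

(i) *The set $Z$ is closed, $\dim Z<1$, and $h\ge\kappa+0.7$ on $Z$.*

(ii) *At every other point of the support, $h(x)=\kappa-\limsup_nn^{-1}\log_2|u_n(x)|$.*

(iii) *For $1\le p\le\infty$, $s_p=\kappa-\limsup_nn^{-1}\log_2(\mathbb E\|M_n\|^p)^{1/p}$, with the supremum norm if $p=\infty$.*

(iv) *The limit $\chi_0=\lim_nn^{-1}\log_2\|M_n(x)\|$ exists and is constant almost everywhere, and $h=\kappa-\chi_0$ almost everywhere on the support.*

Proof: 1. We have $|u_n|\ge(1+2w)^{-n}|u_0|$, $\kappa+1<N$ and $\log_2\frac53>0.7$. So (ii) and the bound on $Z$ follow from (3.5) and Lemma 2.1.

2. The span of the planes $\mathcal E_t$, $0\le t<1$, is invariant under both $B_d$, and hence equals $\mathcal T_0$. By compactness there is an $n_0$ with the following property: for every nonzero $\ell\in\mathcal T_0^*$, we have $\ell|_{\mathcal E_t}\ne0$ for all $t$ in some dyadic subinterval of $[0,1)$ of length $2^{-n_0}$.

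Let $\ell$ be the window of $b^0$ at $\lfloor x\rfloor$. Then $x\in Z$ exactly when $\ell B_{d_1}\cdots B_{d_n}$ vanishes on $\mathcal E_{2^nx}$. Inside the support, this functional is nonzero by Lemma 2.2. Thus every dyadic interval of length at most 1 in the support contains a dyadic subinterval of relative length $2^{-n_0}$ that misses $Z$. It follows that $\dim Z<1$.

3. By (3.5), $2^{\kappa n}\Omega_n\lesssim\|M_n\|$. For the converse, let $\ell$ be the window of $b^0$ at $0$. By irreducibility, finitely many functionals $\ell B_{i_1}\cdots B_{i_k}$ span $\mathcal T_0^*$. By (3.6) and (2.1), $2^{-\kappa n}\|M_n(x)\|$ is bounded by a multiple of the largest of the corresponding numbers $\Omega_{n+k}(x')$. Here $x'\in[0,1)$ has the binary digits $i_1,\dots,i_k,d_1,d_2,\dots$. Integration gives (iii).

4. The binary digits of $x$ are independent. For independent, identically distributed matrices from a finite, invertible and irreducible family, the norm of the product has an almost sure growth rate, and each fixed nonzero vector grows almost surely at that rate [16]. Apply this to the transposed $B_d$ and to the windows of $b^0$. With (3.5) and (3.6), we obtain (iv). ∎

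## 4. The Spectrum

**4.A. The limit curves.** Put
$$g_\theta(x)=\tfrac12\big[e^{i(2\pi x/3-\theta)}+e^{-i(4\pi x/3-\theta)}\big],\qquad A_K(x)=\frac1K\sum_{j=0}^{K-1}g_\theta(4^jx).$$
These averages arise as follows. By (3.4),
$$u_{n+1}=\bar u_n+we^{i(\theta-2^{n+1}\pi x/3)}u_n+O(w|u_n|/N),$$
and so $u_{n+2}=u_n+2w\,g_\theta(2^nx)\,\bar u_n+O(w|u_n|/N)$. For fixed $K$ and $N\to\infty$, this gives
$$\log\frac{u_{n+2K}}{u_n}=2Kw\Big[\frac{\bar u_n}{u_n}A_K(2^nx)+o(1)\Big].\tag{4.1}$$
The error is uniform in $n$, $x$, $Q$ and the nonzero initial value $u_0$.

A *cylinder* of order $K$ is an interval $3\cdot4^{-K}[m,m+1]$. On such an interval $A_K$ varies by at most $C/K$. For $\eta\in\mathbb C$ let
$$\Lambda_\theta(\eta)=\lim_K\frac1{2K}\log\mathbb E\exp\big(2K\operatorname{Re}\bar\eta A_K\big),\qquad\Pi_\theta(\tau)=\max_{|\eta|=|\tau|}\Lambda_\theta(\eta).$$
Up to normalization, $\Lambda_\theta$ is the pressure of a trigonometric polynomial for the map $x\mapsto4x$. It is convex in $\eta$ and real analytic in $(\eta,\theta)$, and its Taylor coefficients at $0$ are given by the limiting cumulants [17].

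For $\eta=\tau e^{i\gamma}$, the exponent above is
$$\tau\sum_{k<2K}\cos\big(2^{k+1}\pi x/3-\theta-(-1)^k\gamma\big).$$
These cosines are orthogonal. A product of three has nonzero mean only for indices $k,k,k+1$, where the mean is $\frac14\cos(\theta\pm3\gamma)$. Hence, as $\tau\to0$,
$$\Lambda_\theta(\tau e^{i\gamma})=\tfrac14\tau^2+\tfrac18\tau^3\cos\theta\cos3\gamma+O(\tau^4),$$
$$\Pi_\theta(\tau)=\tfrac14\tau^2+\tfrac18|\tau^3\cos\theta|+O(\tau^4).\tag{4.2}$$

Let $I(V)=\sup_\eta[\operatorname{Re}\bar\eta V-\Lambda_\theta(\eta)]$. By the Gärtner–Ellis theorem [18], $A_K$ satisfies the large deviation principle with speed $2K$ and rate $I$. That is, up to factors $e^{o(K)}$, the probability that $A_K$ lies in a given set is at least $\exp(-2K\inf I)$ if the set is open, and at most this if it is closed.

A cylinder has probability $4^{-K}$. Hence the set where $I$ is finite consists exactly of the limit points of values of $A_K$ as $K\to\infty$, and $I\le\log2$ there. This set is compact and convex. It contains a disc about $0$, because $\Lambda_\theta$ has a nondegenerate minimum at $0$, and $I(0)=0$. Define
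$$F(\theta)=\max\{|V|;\ I(V)<\infty\}=\lim_K\max_x|A_K(x)|.$$
For $\tau\ge0$, convex duality and Varadhan's lemma [18] give
$$\Pi_\theta(\tau)=\max_V\big[\tau|V|-I(V)\big]=\lim_K\frac1{2K}\log\mathbb E\,e^{2K\tau|A_K|}.\tag{4.3}$$
In particular $\tau F-\log2\le\Pi_\theta(\tau)\le\tau F$.

By (4.3), the Legendre transform $\Pi_\theta^*$ is the convex envelope of $y\mapsto\min_{|V|=|y|}I(V)$ on $[-F,F]$. We put
$$D_\theta=1-\Pi_\theta^*/\log2,$$
which is positive on $(-F,F)$. Since $|g_\theta-g_{\theta'}|\le|\theta-\theta'|$, the quantities $F(\theta)$, $\Pi_\theta(\tau)$ and $D_\theta(y)$ are continuous in all their variables, the last for $|y|<F(\theta)$.

To prove statements that are uniform in $Q$, it therefore suffices to consider a sequence of factors with $N\to\infty$ along which $e^{i\theta}$ converges. We fix such a sequence for the proofs in this section. We take $A_K$, $I$, $\Pi$, $F$ and $D$ at the limiting angle. Formula (4.1) remains valid.

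**4.B. Upper bounds.** For $x$ in the support and outside $Z$, put
$$y(x)=\limsup_n\frac{\log|u_n(x)|}{nw},\qquad\text{so that}\quad h(x)=\kappa-\frac{y(x)\,w}{\log2}.$$

LEMMA 4.1. *Fix $\delta>0$ and $\tau\ge0$. For large $N$:*

(i) *$|y(x)|\le F+\delta$, and $\|M_n(x)\|\lesssim e^{nw(F+\delta)}$;*

(ii) *$\mathbb E\|M_n\|^{\tau/w}\lesssim e^{n(\Pi(\tau)+\delta)}$;*

(iii) *for $0\le y\le F$, $\dim\{x;\ |y(x)|\ge y\}\le1+(\Pi(\tau)-\tau y+\delta)/\log2$.*

Proof: Let $A^*_K(x)$ be the maximum of $|A_K|$ on the cylinder of order $K$ containing $x$, plus $1/K$. Choose $K$ so large that
$$A_K^*\le F+\delta,\qquad\mathbb E\,e^{2K\tau A_K^*}\le e^{2K(\Pi(\tau)+\delta)}.$$
This is possible by (4.3). For large $N$, (4.1) gives
$$\big|\log|u_{2Kj}/u_0|\big|\le2Kw\sum_{i<j}A_K^*(4^{Ki}x)$$
for every initial value $u_0\ne0$. The same bound therefore holds for $\log\|M_{2Kj}\|$. The summands are independent, and (i) and (ii) follow.

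Let $y'<y$. If $|y(x)|\ge y$, the sum exceeds $jy'$ for infinitely many $j$. By Chebyshev's inequality, this happens on at most a fixed multiple of $4^{Kj}e^{2Kj(\Pi(\tau)+\delta-\tau y')}$ cylinders of order $Kj$. These coverings prove (iii). ∎

**4.C. Points with a prescribed exponent.** By (4.1), the growth of $u_n$ depends on its argument. When $|u_n|$ is to decrease, the required argument is unstable. We therefore choose the digits of $x$ by a feedback rule.

LEMMA 4.2. *Let $|y|<F$, $y_N\to y$ and $\delta>0$. There is a $K$ with the following property. For large $N$ there are nested nonempty sets $\mathcal C_j$, $j\ge j_0$, each a union of cylinders of order $Kj$ in the support and outside $Z$, such that*
$$\sup_{x\in\mathcal C_j}\Big|\frac{\log|u_{2Kj}(x)|}{2Kjw}-y_N\Big|\to0\qquad(j\to\infty),$$
$$\liminf_j\frac{\log|\mathcal C_j|}{2Kj}\ge-\Pi^*(y)-3\delta,\qquad\dim\bigcap_j\mathcal C_j\ge1-\frac{\Pi^*(y)+3\delta}{\log2}.$$

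Proof: 1. *The available digits.* We can find $t\in[0,1]$, real numbers $y_1,y_2$, and points $V_i=y_ie^{i\gamma_i}$ in the interior of $\{I<\infty\}$, such that
$$y=ty_1+(1-t)y_2,\qquad tI(V_1)+(1-t)I(V_2)\le\Pi^*(y)+\delta.$$
To see this, apply the description of $\Pi^*$ as an envelope at $y/c$, with $c<1$ close to 1, and multiply the two resulting points by $c$.

Put $V_0=0$. Choose $\varepsilon>0$ so that $I\le I(V_i)+\delta$ on the disc of radius $3\varepsilon$ about $V_i$, for $i=0,1,2$. Call a cylinder of order $K$ *good for $V$* if $|A_K-V|<\varepsilon/8$ on it. Apply the large deviation lower bound to a finite net of points $V$. We obtain a $K$ such that, whenever $|V-V_i|\le2\varepsilon$, the number of good cylinders in $[0,3]$ is at least
$$4^Ke^{-2K(I(V_i)+2\delta)}.\tag{4.4}$$
Neither $K$ nor $\varepsilon$ depends on $N$.

2. *The starting point.* Take a closed interval in the support that misses $Z$. On it choose continuous logarithms $\zeta_j(x)=\log u_{2Kj}(x)$, with increments as in (4.1). By Lemma 3.2(iii) and the Hölder continuity of $u_0$, there is a $j_0$ such that
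$$|\zeta_j(x)-\zeta_j(x')|\le C_0w\tag{4.5}$$
whenever $j\ge j_0$ and $x,x'$ lie in one cylinder of order $Kj$. Here $C_0$ is absolute, because the variation of $u_0$ contributes only $O(2^{-n/2}(1+2w)^{2n})$ at level $n=2Kj$. Increasing $j_0$ if necessary, let $\mathcal C_{j_0}$ be one cylinder of order $Kj_0$ in this interval.

3. *The target.* We define a path $\zeta_j^*$ that starts from a value of $\zeta_{j_0}$ on $\mathcal C_{j_0}$ and has increments
$$\zeta^*_{j+1}-\zeta_j^*=2Kw\,v_j.$$
For $k=1,2,\dots$ it spends $\lfloor tk\rfloor$ steps in a phase of type 1, and then $k-\lfloor tk\rfloor$ steps in a phase of type 2. During a phase of type $i$,
$$2\operatorname{Im}\zeta_j^*\equiv\gamma_i\pmod{2\pi},\qquad v_j=y_i+y_N-y.$$
Before each phase we adjust $\operatorname{Im}\zeta^*$ by steps with $v_j$ imaginary and $|v_j|\le\varepsilon/2$. For fixed $N$ each adjustment takes a bounded number of steps, so these steps have density zero. Consequently $\operatorname{Re}\zeta_j^*/(2Kjw)\to y_N$.

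4. *The feedback rule.* Given a cylinder of $\mathcal C_j$ with left end $x'$, put
$$s=\operatorname{sgn}\operatorname{Re}(\zeta^*_j-\zeta_j(x'))+i\operatorname{sgn}\operatorname{Im}(\zeta_j^*-\zeta_j(x')),\qquad V=e^{2i\operatorname{Im}\zeta_j^*}(v_j+\varepsilon s),$$
where $\operatorname{sgn}0=1$. Keep those subcylinders of order $K(j+1)$ whose images under $x\mapsto4^{Kj}x$ are good for $V$. They form $\mathcal C_{j+1}$. The point $V$ is within $2\varepsilon$ of $V_i$ during a phase of type $i$, and within $2\varepsilon$ of $V_0$ during an adjustment. So (4.4) applies.

5. *The error stays small.* Let $x\in\mathcal C_{j+1}$ and $\Delta_j=\zeta_j(x)-\zeta_j^*$. Since $\bar u_{2Kj}/u_{2Kj}=e^{-2i\operatorname{Im}\zeta_j}$ and $|A_K|\le1$, formula (4.1) gives
$$\Delta_{j+1}-\Delta_j=2Kw(\varepsilon s+e),\qquad|e|\le\varepsilon/8+2|\operatorname{Im}\Delta_j|+o(1).$$
We claim that the real and imaginary parts of $\Delta_j$ never exceed $(C_0+3K\varepsilon)w$ in modulus. This holds for $j=j_0$, by (4.5). If it holds for $j$, then $|e|\le\varepsilon/2$ for large $N$, so each part changes by at most $3K\varepsilon w$. If one part exceeds $C_0w$ in modulus, then by (4.5) the corresponding part of $s$ has the opposite sign, and the change is directed toward zero. This proves the claim, and with it the first assertion of the lemma.

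6. The estimate for $|\mathcal C_j|$ follows by multiplying the bounds (4.4). Distribute mass equally among the retained subcylinders at each stage. The mass distribution principle then gives the estimate for the dimension. ∎

Lemma 4.1(iii), with a nearly optimal $\tau$, and Lemma 4.2 give matching bounds for the set $\{x;\ y(x)=y_N\}$. Since $D_\theta$ is even, we have proved our main result.

THEOREM 4.3. *For every $\delta>0$ there is an $N_0$ such that the following holds for all $N\ge N_0$, all real spectral factors of order $N$, and $f=\phi$ or $\psi(\cdot/2)$. At every point of the support outside $Z$,*
$$|h(x)-\kappa|\le(F(\theta)+\delta)\,w/\log2 .$$
*For every $y$ with $|y|\le F(\theta)-\delta$, the set $\{x;\ h(x)=\kappa+yw/\log2\}$ is nonempty, and its Hausdorff dimension differs from $D_\theta(y)$ by at most $\delta$.*

*Remark.* By (3.4), $|\det M|=1+O(w/N)$, so $\|M_n\|\ge e^{-Cnw/N}$. The norms of the matrix products therefore account only for exponents up to $\kappa+O(w/N)$. The decreasing half of the spectrum comes from points where the particular vector $u_0(x)$ is contracted.

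**4.D. The $L^p$ exponents and the typical exponent.** For bounded $p$ we need precision $o(w^2)$, which (4.1) does not give. The computation is akin to the weak coupling expansion of Lyapunov exponents over the doubling map [19]. Here it is shortened by an exact sign symmetry in (3.4).

LEMMA 4.4. *Let $q=q_N$ be real, bounded away from zero, with $qw\to0$. Then, for $|z|=1$ and all $n$,*
$$\tfrac12\,e^{n(1-o(1))q^2w^2/4}\le\mathbb E|M_n(x)z|^q\le2\,e^{n(1+o(1))q^2w^2/4},$$
*where $o(1)$ refers to $N\to\infty$ and is uniform in $n$ and $z$.*

Proof: Put $x_j=2^{n-j}x\bmod3$, $z_0=z$ and $z_j=M(x_j)z_{j-1}$, so that $z_n=M_n(x)z$. Condition on $x_{j-1}$, which determines $z_{j-1}$ and all earlier variables. Then $x_j$ takes two equally likely values, differing by $\frac32$. By (3.4),
$$z_j=\bar z_{j-1}(1\pm\omega),$$
with a fair sign and with $\omega$ determined by $x_{j-1}$. Moreover,
$$\omega^2=w^2(\nu_{j-1}+o(1)),\qquad\text{where}\quad\nu_j=e^{i(2\theta-2\pi x_j/3)}(z_j/\bar z_j)^2 .$$
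Let $a=q^2w^2/4$ and $b=1-2/q$. The binomial expansion gives
$$\tfrac12\big(|1+\omega|^q+|1-\omega|^q\big)=1+\tfrac14q^2|\omega|^2+\tfrac14q(q-2)\operatorname{Re}\omega^2+o(a)=1+a\big(1+b\operatorname{Re}\nu_{j-1}+o(1)\big).$$
The two values of $\nu_j$ are opposite up to $o(1)$, and $|1\pm\omega|^q=1+o(1)$. Therefore the variables $Y_j=|z_j|^q(1+ab\operatorname{Re}\nu_j)$ satisfy
$$\mathbb E[Y_j\mid x_{j-1}]=Y_{j-1}\big(1+a(1+o(1))\big).$$
Iteration finishes the proof. ∎

THEOREM 4.5. *As $N\to\infty$, formula (1.3) holds for $\phi$ and $\psi$, uniformly in the real spectral factor and in $1\le p\le\infty$. The value taken by $h$ almost everywhere on the support is $\kappa+o(w^2)$, uniformly in the real spectral factor.*

Proof: We may assume that $p=p_N$ and $pw\to\tau\in[0,\infty]$. We use Theorem 3.3(iii).

1. Let $\tau=0$. The norm $\|M_n\|$ is comparable to the larger of $|M_n1|$ and $|M_ni|$. Lemma 4.4 gives $(\kappa-s_p)\log2\sim pw^2/4$. By (4.2), this is (1.3).

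2. Let $\tau>0$. Lemma 4.2 and (3.5) show that, for fixed $|y|<F$ and $\delta>0$ and for large $N$,
$$(\kappa-s_p)\log2\ge wy-(\Pi^*(y)+3\delta)/p .$$
If $\tau$ is finite, optimizing over $y$ gives $\liminf p(\kappa-s_p)\log2\ge\Pi(\tau)>0$. Lemma 4.1(ii), applied slightly above $\tau$, gives the reverse bound.

If $\tau=\infty$, we let $y$ approach $F$ and use Lemma 4.1(i). This gives $(\kappa-s_p)\log2\sim Fw$, which is (1.3) by the inequalities following (4.3).

3. Fix $q>0$, and apply Lemma 4.4 with the exponents $q$ and $-q$. For large $N$, the probability that $|\log|M_nz||>nqw^2/2$ tends to zero as $n\to\infty$. Taking $z=1$ and $z=i$ gives $|\chi_0|\log2\le qw^2/2$. Since $q$ is arbitrary, Theorem 3.3(iv) completes the proof. ∎

*Remark.* As a numerical comparison, take $N=10$. Then $\kappa\approx3.4057$ and $(\pi N)^{1/4}\varrho^N\approx0.063$, so $\kappa-w^2/(2\log2)\approx3.403$. The entry $2.902$ in Table 2 of [1] corresponds to $s_2-\frac12$.

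## 5. The Choice of the Spectral Factor

The numbers $\kappa$ and $w$ are the same for all factors of order $N$. It remains to study $\theta$. We write $\theta_N$ for its value at the minimal phase factor, which is a constant times $\prod(1-\zeta e^{-i\xi})$ with all $|\zeta|<1$.

We shall use the following result of Kateb and Lemarié [20] and of Shen and Strang [21]. As $N\to\infty$, every point of the arc $|\zeta+1|=\sqrt2$, $\operatorname{Re}\zeta>0$, is a limit of such zeros $\zeta$. The limiting phase that appears in step 3 below was also found by these authors.

THEOREM 5.1. (i) *For all $\theta$, $\Pi_\theta\le\Pi_0$ and $\frac12\le F(\theta)\le1$, with $F(\theta)=1$ exactly when $\theta\in\pi\mathbb Z$. The curve $D_\theta$ determines $|\cos\theta|$.*

(ii) *For every angle $\theta$ there are real spectral factors, one of each order $N$, whose angles converge to $\theta$ modulo $2\pi$.*

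(iii) *For the minimal phase factors, $\theta_{N+1}-\theta_N\to\sigma$, where $0.55<\sigma<0.59$. Their rescaled spectra do not converge.*

Proof: 1. Expand the exponential in the definition of $\Lambda_\theta(\eta)$ in products of characters. For $\theta=0$ and $\eta>0$ all coefficients are nonnegative. Other values of $\theta$ and $\arg\eta$ change only their phases. Hence $\Pi_\theta\le\Pi_0$.

The averages of $g_\theta$ over the cycles $\{0\}$ and $\{\frac35,\frac{12}5\}$ of $x\mapsto4x\bmod3$ have moduli $|\cos\theta|$ and $\frac14(1+4\sin^2\theta)^{1/2}$. One of these is at least $\frac12$, and the first equals 1 for $\theta\in\pi\mathbb Z$. Clearly $F\le\max|g_\theta|\le1$.

If $F=1$, then $g_\theta$ is a constant of modulus one on the support of some invariant measure. Now $|g_\theta(x)|=1$ means that $2\pi x\equiv2\theta\pmod{2\pi}$ and $g_\theta(x)=e^{i(2\pi x/3-\theta)}$. The equality $g_\theta(4x)=g_\theta(x)$ then forces $x\in\mathbb Z$, and so $\theta\in\pi\mathbb Z$. Finally, $D_\theta$ determines $\Pi_\theta$, and hence $|\cos\theta|$ by (4.2).

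2. For $|\zeta|<1$ let
$$\Psi_\zeta(\xi)=\arg(1-\zeta e^{-i\xi})+\arg(1-\bar\zeta e^{-i\xi}).$$
Reflecting a nonreal pair of zeros in the unit circle produces another real factor. It replaces $\Psi_\zeta$ by $-\Psi_\zeta-2\xi$, and so changes the angle by $-2\Theta[\Psi_\zeta]$.

The function $\Theta[\Psi_\zeta]$ is continuous in $\zeta$. As $\zeta\to i$, the phase $\Psi_\zeta$ tends to $-\xi$ on $(0,\frac12\pi)$ and to $\pi-\xi$ on $(\frac12\pi,\pi)$, locally in $C^1$. Hence $\Theta[\Psi_\zeta]\to0$. At $\zeta=\sqrt2-1$ the phase is positive on $(0,\pi)$ and decreasing on $[\frac12\pi,\pi]$. Every term in (1.2) is then positive. So $\Theta[\Psi_\zeta]$ takes all values in some interval $(0,c)$ on the open arc between these two points.

Any prescribed change of angle modulo $2\pi$ is therefore produced by finitely many distinct points of this arc. For large $N$ these points are approximated by distinct zeros. Apply this along subsequences on which $e^{i\theta_N}$ converges. It shows that the distance from $\theta$ to the set of attainable angles tends to zero, which is (ii).

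3. For the minimal phase factor, $-\Phi$ is the conjugate function of $\log|Q|$. Thus $\Phi_{N+1}-\Phi_N=-\tilde U_N$, where
$$U_N(\xi)=\tfrac12\log(P_{N+1}/P_N)(\sin^2\tfrac12\xi).$$
Comparison of coefficients gives $1\le P_{N+1}/P_N\le6$ on $[0,1]$. By (A.1) and (A.2) below, $U_N$ converges with all derivatives, away from $\pm\frac12\pi$, to
$$U(\xi)=\begin{cases}-\log\cos\frac12\xi,&|\xi|\le\frac12\pi,\\ \log|2\sin\frac12\xi|,&\frac12\pi\le|\xi|\le\pi.\end{cases}$$
Hence $\tilde U_N\to\tilde U$ in $C^1$ near the points $\xi_k$ and $\xi_*$. For $0<\xi<\pi$, $\xi\ne\frac12\pi$,
$$\tilde U'(\xi)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{U'(t)\sin t}{\cos t-\cos\xi}\,dt=\frac{\cos\xi}\pi\,\mathrm{p.v.}\!\int_{\pi/2}^\pi\frac{dt}{\cos t-\cos\xi}=-\frac1\pi\cot\xi\,\operatorname{artanh}(\sin\xi).$$
It follows that $\sigma=\Theta[\Psi]/\pi$, where
$$\Psi(\xi)=\sum_{j\ge0}\frac{\sin^{2j+1}\xi}{(2j+1)^2}.$$
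The first five terms of $\Theta[\Psi]$ are $0.972$, $0.457$, $0.174$, $0.104$ and $0.048$, to three decimals. The others are positive. Since $|\Psi'|\le1$, their sum is at most $\pi/48$. This gives the bounds for $\sigma$.

If $|\cos\theta_N|$ converged, the $\theta_N$ would have at most two limit points modulo $\pi$. Translation by $\sigma$ would permute them, which is impossible because $2\sigma\notin\pi\mathbb Z$. By (i) and Theorem 4.3, the rescaled spectra do not converge. ∎

## Appendix. Proof of Lemma 3.1

1. Let $C_N=\binom{2N-2}{N-1}\sim4^{N-1}(\pi N)^{-1/2}$, and write
$$P_N(y)=C_Ny^NR_N(y),\qquad R_N(y)=\sum_{j=0}^{N-1}t_jy^{-j-1}.$$
Here $t_0=1$ and $t_{j+1}/t_j=(N-1-j)/(2N-2-j)$. This ratio is at most $\frac12$ and tends to $\frac12$ for fixed $j$. Hence $1\le R_N\le2N$ on $[\frac12,1]$, and
$$R_N(y)\to\frac2{2y-1}\quad\text{locally uniformly for complex }|y|>\tfrac12.\tag{A.1}$$
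From [1] we have $(1-y)^NP_N(y)+y^NP_N(1-y)=1$. The first term is the probability of fewer than $N$ successes in $2N-1$ trials with success probability $y$. So it lies in $[\frac12,1]$ for $0\le y\le\frac12$. Applying (A.1) to the second term gives
$$(1-y)^NP_N(y)\to1\quad\text{locally uniformly in a complex neighborhood of }[0,\tfrac12).\tag{A.2}$$

2. We have $T^k\xi\in[\frac12\pi,\pi]$ for $k\ge1$, and $T^k\xi\in[\frac58\pi,\frac34\pi]$ for $k\ge3$. Also $|T^k\xi-\xi_*|\le\pi2^{-k}$. By step 1, the factors $R_N$ contribute $O(\log N)$ to $\log|G|$. Furthermore $\lambda\sim3^{N/2}(\pi N)^{-1/4}$. Consequently, uniformly on $[0,\pi]$,
$$\log|r(\xi)|=N\beta(\xi)+O(\log N),$$
where, with $l(\xi)=\log\sin\frac12\xi$,
$$\beta(\xi)=-\log\cos\tfrac14\xi-\tfrac12\log3+\sum_{k\ge1}\big[l(T^k\tfrac12\xi)-l(T^k\xi)\big].$$

On $[\frac12\pi,\pi]$ we have $-\frac12\le l''\le-\frac14$. The $k$-th summand therefore has second derivative at least $4^{-k}(\frac14-\frac18)$, and $\beta$ is convex. Clearly $\beta(0)=-\frac12\log3$. At $\xi=\pi$ the sum telescopes to $l(\xi_*)-l(\frac12\pi)$, which gives $\beta(\pi)=0$. By convexity,
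$$\beta(\xi)\le-\frac{\pi-\xi}{2\pi}\log3 .$$
This is the bound for $|r|$.

3. Since its coefficients are positive, $P_N$ has no zeros with $|\arg y|<\pi/N$. It has none with $|y|\le1/(4N)$, because there $|P_N(y)-1|\le(1-|y|)^{-N}-1<1$. Its zeros are thus at distance at least $1/(CN^2)$ from $[0,1]$.

The zeros $z$ of $q$ are related to them by $y=\frac14(2-z-z^{-1})$. So they are at distance at least $1/(CN^2)$ from the unit circle. It follows that $|Q'/Q|\le CN^3$. The same bound then holds for $|G'/G|$ and for $|r'/r|$, which gives the estimate for $r'$.

4. By (A.1), (A.2) and the asymptotic formula for $\lambda$,
$$w\sim(\pi N)^{1/4}e^{N\beta(\xi_*)}\prod_{k\ge1}|2\cos\xi_k|^{-1/2}.$$
We have $e^{\beta(\xi_*)}=\varrho$. Since $|2\cos\xi_k|=\sin\xi_{k-1}/\sin\xi_k$ and $\sin\xi_0=\sin\xi_*$, the product equals 1. ∎
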